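# Optimal Parameter Learning in Gaussian Mixtures with Discretized Means and Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to recover exactly a uniform mixture of $k$ Gaussians in a fixed dimension $d$. The means lie in $\epsilon\mathbb Z^d$. The covariance matrices are unknown, may differ, are bounded by the identity, and have entries in $\delta\mathbb Z$. Put
$$T=\delta^{-d/2}+\big(\epsilon^{-2}\delta^{-(d+1)}\big)^{d/(d+2)}.$$
We prove that $\Omega(k\log k)\,e^{\Omega(T)}$ samples are necessary once $k\ge T^{d+1}$, and that $k\log k\cdot e^{O(T)}$ samples suffice for every $k$. For example, on the line, letting the variances range over the same grid as the means changes the optimal exponent from $\epsilon^{-2/3}$ to $\epsilon^{-4/3}$, while the dependence on $k$ stays nearly linear. The lower bound is a counting argument. To match it, we combine band-limited test functions with an isolation lemma for integer quadratic forms.

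## 1 Introduction

Learning the parameters of a Gaussian mixture is a basic problem in statistics. Polynomially many samples suffice when the number $k$ of components is fixed (Moitra and Valiant, 2010; Belkin and Sinha, 2010), and the optimal rate is known for two components (Hardt and Price, 2015). In general, exponential dependence on $k$ is unavoidable (Moitra and Valiant, 2010). Recent work gives minimax rates for mixtures with component-specific covariances and continuously varying parameters (arXiv:2612.46005; arXiv:2612.49006).

Krishnamurthy, Mazumdar, McGregor and Pal (2020), henceforth KMMP, showed that discretization offers a different tradeoff. For a uniform mixture on the line with known common variance $1$ and distinct means in $\epsilon\mathbb Z$, they recover the means from $k^3\exp(O(\epsilon^{-2/3}))$ samples. They ask whether this is optimal. Qiao et al. (2022) obtain polynomial dependence on $k$ for separated means in low dimension. Both results need a known common covariance, and Qiao et al. name general Gaussians, even on the line, as a direction for future work. The lower bounds of Moitra and Valiant, Regev and Vijayaraghavan (2017), and Qiao et al. use unequal weights or means off the grid, so they do not apply to the KMMP model.

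In this paper we find how far the KMMP guarantee can be taken. We drop the common covariance, allow any fixed dimension, and prove matching lower and upper bounds for every pair of resolutions. To our knowledge, no bound polynomial in $k$ was known in this model with unequal covariances.

### 1.1 Overview of results

Throughout, $d$ is fixed and $p=d(d+1)/2$. Positive constants $c,C$ and all implied constants depend only on $d$. For $\epsilon>0$ and $0<\delta\le1$, let
$$\mathcal S=\{\Sigma\in\delta\mathbb Z^{d\times d}:\ \Sigma=\Sigma^\top,\ 0\prec\Sigma\preceq I\},\qquad \mathcal P=\epsilon\mathbb Z^d\times\mathcal S .$$
A bound $\Sigma\preceq\sigma^2I$ reduces to this one by rescaling. For a set $A\subset\mathcal P$ of size $k$, write $\mathcal M_A=\frac1k\sum_{(\mu,\Sigma)\in A}\mathcal N(\mu,\Sigma)$. Let $N^*$ be the least number of samples from which some estimator outputs $A$ with probability at least $2/3$, for every such $A$. Set
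$$T_1=\delta^{-d/2},\qquad T_2=\big(\epsilon^{-2}\delta^{-(d+1)}\big)^{d/(d+2)},\qquad T=T_1+T_2 .$$
Theorems 1 and 3 below give
$$c\,k\log k\cdot e^{cT}\ \le\ N^*\ \le\ k\log k\cdot e^{CT}\qquad\text{for all }k\ge T^{d+1}.$$

| Unknown parameters | Resolution | Exponent, $d=1$ | Exponent, general $d$ |
|---|---|---|---|
| Means | $\delta=1$, so $\Sigma=I$ | $\epsilon^{-2/3}$ | $\epsilon^{-2d/(d+2)}$ |
| Means and covariances | $\delta=\epsilon$ | $\epsilon^{-4/3}$ | $\epsilon^{-d(d+3)/(d+2)}$ |
| Means and covariances | $\delta=\epsilon^2$ | $\epsilon^{-2}$ | $\epsilon^{-2d}$ |
| Covariances (means zero) | $\delta$ | $\delta^{-1/2}$ | $\delta^{-d/2}$ |
| Both, with $\lvert\mu\rvert\le D$, $1\le D\le\epsilon^{-2/3}$ | $\delta=\epsilon$ | $\sqrt D/\epsilon$ | open |

*Table 1: Optimal exponents, up to constant factors, for small $\epsilon$ and $\delta$. The last two rows are worst cases over $k$ (Theorem 8).*

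The first row shows that the exponent of KMMP cannot be improved and that their factor $k^3$ can be replaced by the optimal $k\log k$. On the line, tightness of this exponent can also be derived from the small polynomials of Borwein and Erdélyi (1997), as was done for trace reconstruction by De, O'Donnell and Servedio (2017) and Nazarov and Peres (2017). The main contribution is the case of unknown covariances. We do not determine the optimal exponent when $k$ is much smaller than $T^{d+1}$.

### 1.2 Our techniques

A box of side $\sqrt H$ holds about $\delta^{-p}(1+\sqrt H/\epsilon)^d$ admissible components. A well-conditioned mixture of them is described to accuracy $e^{-H}$ by $O(H^{d+1})$ bits. For $H\le cT$ there are more mixtures than descriptions, so two mixtures nearly coincide. Such pigeonhole arguments appear in Borwein, Erdélyi and Kós (1999) and in Regev and Vijayaraghavan (2017).

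The harder task is to show that this count is the only obstruction. We start from the classical identifiability argument (Teicher, 1963; Yakowitz and Spragins, 1968): at high frequency along a direction $u$, the covariance minimizing $u^\top\Sigma u$ dominates the characteristic function. No direction separates all the values $u^\top\Sigma u$ by more than about $\delta^p$, which is too little. We show that the smallest value can be separated from the rest by $c\delta^d$, and that its dominance persists in a thin tube around $u$. We also choose $u$ so that the tube has a well-shaped integer basis. In that basis the means can be resolved without loss, although the tube is thin.

Several ingredients are borrowed. The choice of $u$ uses the sliding-paraboloid argument from elliptic equations (see Savin, 2007) and Minkowski's second theorem. Zhong and Zhang (2024) isolate a monomial of a multivariate Littlewood polynomial by a supporting hyperplane, which is a linear relative of our lemma. Our one-sided window is a dual form of the Borwein–Erdélyi inequality. Its multivariate version corresponds to Lemma 22 of Krishnamurthy et al. (2019), without the dependence on the degree.

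## 2 Lower Bounds via Counting

The argument has two steps.

1. We find two small mixtures that are exponentially close in total variation.
2. We plant many independent copies of this pair in one large mixture.

**Theorem 1 (Lower bound).** *For all $\epsilon>0$, $0<\delta\le1$ and $k\ge2$,*
$$N^*\ge c\,k\log k\cdot\exp\big(c\min\{T,k^{1/(d+1)}\}\big).$$

### 2.1 Two Nearly Identical Mixtures

**Lemma 2.** *There is a constant $C_0\ge1$ with the following property. Let $H\ge1$ and $\ell=\lceil C_0H^{d+1}\rceil$. Any set of $2\ell$ Gaussians with means in $[-\sqrt H,\sqrt H]^d$ and covariances between $I/4$ and $I$ has distinct $\ell$-subsets $A_0,A_1$ with $\|\mathcal M_{A_0}-\mathcal M_{A_1}\|_{\rm TV}\le e^{-H}$.*

*Proof.* Let $W=C_1\sqrt H$ and $\Omega=[-W/2,W/2]^d$. Let $\Gamma$ consist of the points $t\in(2\pi/W)\mathbb Z^d$ with $|t|\le W$, so that $|\Gamma|=O(H^d)$. For each $\ell$-subset, round the real and imaginary parts of its characteristic function on $\Gamma$ down to multiples of $e^{-C_2H}$. There are $\exp(O(H^{d+1}))$ possible outcomes. If $C_0$ is large in terms of $C_1,C_2$, this is less than $2^\ell\le\binom{2\ell}{\ell}$. Hence two subsets have the same outcome.

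Periodize their densities modulo $W\mathbb Z^d$. By Fourier series, the $L^1(\Omega)$ distance between the periodizations is at most
$$2|\Gamma|e^{-C_2H}+2\sum_{t\in(2\pi/W)\mathbb Z^d,\ |t|>W}e^{-|t|^2/8}\ \le\ 2|\Gamma|e^{-C_2H}+CW^de^{-W^2/16}.$$
The $L^1(\mathbb R^d)$ distance between the original densities exceeds this by at most twice their total mass outside $\Omega$. That excess is at most $8d\exp(-(W/2-\sqrt H)^2/2)$. Choosing $C_1$ and then $C_2$ large makes each of the three terms at most $e^{-H}/2$. ∎

The set $\mathcal S$ contains at least $c\delta^{-p}$ matrices $\Sigma\succeq I/4$. Indeed, it always contains $\delta\lfloor1/\delta\rfloor I$, and it contains every symmetric grid matrix whose entries are within $1/(4d)$ of those of $I/2$. So the number of elements of $\mathcal P$ that qualify for Lemma 2 is at least
$$c\,\delta^{-p}\max\{1,\sqrt H/\epsilon\}^d=c\max\{T_1^{d+1},\ H^{d/2}T_2^{(d+2)/2}\}.$$
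This is at least $2\ell$ whenever $1\le H\le c_1T$, for a small constant $c_1$.

### 2.2 Planting Many Copies

*Proof of Theorem 1.* Let $H=c_1\min\{T,k^{1/(d+1)}\}$. If $H\ge1$, take $A_0,A_1,\ell$ from Lemma 2 and set $\beta=e^{-H}$. For small $c_1$ we have $\ell\le k/2$. If $H<1$, take two distinct singletons and set $\ell=\beta=1$. In both cases we can write
$$\mathcal M_{A_i}=(1-\beta)P+\beta P_i\qquad(i=0,1)$$
for some probability measures $P,P_0,P_1$.

Let $J=\lfloor k/\ell\rfloor\ge2$. Translate the means of $A_0\cup A_1$ by $J$ vectors of $\epsilon\mathbb Z^d$ to obtain $J$ disjoint blocks. In each block, independently, choose the copy of $A_0$ or of $A_1$ by a fair coin. Add $k-J\ell$ fixed components outside the blocks.

Tell the learner, for each sample, its block and whether it came from the common part $P$. Say that a sample *exposes* its block if it did not come from $P$. Each sample exposes a given block with probability $\gamma=\beta\ell/k\le1/2$, independently of the coins. Let $Z$ be the number of blocks left unexposed by $N$ samples. The coins of these blocks remain uniform given the observations. So success with probability $2/3$ requires $\Pr[Z=0]\ge1/3$.

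This implies $N\gamma\ge1/3$. Also, the events that two given blocks are unexposed are negatively correlated, so $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives
$$\tfrac13\le\Pr[Z=0]\le1/\mathbb EZ\le e^{2\gamma N}/J .$$
Together these give $N\ge c\,k\log J/(\beta\ell)$. Finally, $\log J\ge c\log k/\log(2\ell)$, $\ \ell\log(2\ell)\le Ce^{H/2}$, and $\beta\le e^{1-H}$. ∎

## 3 Learning Mixtures via Isolation

The upper bound has three steps.

1. We isolate one covariance from any given set.
2. We build a test function that detects one component with this covariance and nearly ignores all later components in a suitable order.
3. We decode the components in that order, subtracting those already found.

**Theorem 3 (Upper bound).** *For all $\epsilon>0$, $0<\delta\le1$ and $k\ge2$, we have $N^*\le k\log k\cdot e^{CT}$. Moreover, distinct $k$-subsets $A,A'$ of $\mathcal P$ satisfy $\|\mathcal M_A-\mathcal M_{A'}\|_{\rm TV}\ge k^{-1}e^{-CT}$.*

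The first two steps give the following statement, which does not involve $k$.

**Proposition 4 (Test functions).** *For every nonempty $S\subseteq\mathcal S$ there are $\Sigma^*\in S$, a translation-invariant total order on $\epsilon\mathbb Z^d$, and a continuous $G:\mathbb R^d\to\mathbb C$ with the following properties. Write $\Phi(\mu,\Sigma)=\mathbb E_{X\sim\mathcal N(\mu,\Sigma)}G(X)$, and let $\mu$ range over $\epsilon\mathbb Z^d$.*

*(i) $\Phi(0,\Sigma^*)=1$, and*
$$\sum_{\mu>0}|\Phi(\mu,\Sigma^*)|+\sum_{\Sigma\in S\setminus\{\Sigma^*\}}\ \sum_\mu|\Phi(\mu,\Sigma)|\le\tfrac14 .$$

*(ii) $\sum_\mu|G(x+\mu)|\le e^{CT}$ for every $x\in\mathbb R^d$.*

### 3.1 Isolating a Covariance

Given $u=(1,v)$ with $v\in\mathbb R^{d-1}$, write each $t\in\mathbb C^d$ uniquely as $t=t_\parallel u+(0,t_\perp)$, where $t_\parallel\in\mathbb C$ and $t_\perp\in\mathbb C^{d-1}$.

**Lemma 5 (Isolation).** *Let $\emptyset\ne S\subseteq\mathcal S$ and $0<\rho\le1$. There are $\Sigma^*\in S$, a vector $u=(1,v)$ with $|v|\le2\sqrt d$, and a nonsingular $U\in\mathbb Z^{d\times d}$ such that the following hold, where $a_\Sigma=u^\top(\Sigma-\Sigma^*)u$.*

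*(a) $a_\Sigma>0$ for $\Sigma\in S\setminus\{\Sigma^*\}$, and $\sum_{\Sigma\in S\setminus\{\Sigma^*\}}(\delta^d/a_\Sigma)^{p+1}\le C$.*

*(b) If $\Sigma\in S$, $r>0$ and $|t_\parallel-r|\le r/4$, then $\operatorname{Re}\,t^\top(\Sigma-\Sigma^*)t\ge a_\Sigma r^2/4-20|t_\perp|^2$.*

*(c) For $y\in\mathbb C^d$, we have $|(Uy)_\parallel|\le C\rho^{1-d}\|y\|_\infty$ and $|(Uy)_\perp|\le C\rho\|y\|_\infty$.*

*Proof.* For $d=1$, take $\Sigma^*=\min S$ and $u=U=1$. Now let $d\ge2$.

**Many directions have a stable minimizer.** For $y\in\mathbb R^{d-1}$ put $q_\Sigma(y)=(1,y)^\top\Sigma\,(1,y)$. For $\Sigma^*\in S$, let $V(\Sigma^*)$ be the closed set of all $v$ with $|v|\le2\sqrt d$ such that
$$q_\Sigma(y)-q_{\Sigma^*}(y)\ge-2|y-v|^2\qquad\text{for all }\Sigma\in S,\ y\in\mathbb R^{d-1}.\tag{1}$$
We claim that the union of these sets has measure at least $2^{1-d}$.

Given $z\in[0,1]^{d-1}$, let $(\Sigma^*,v)$ minimize $q_\Sigma(y)+|y-z|^2$ over all pairs $(\Sigma,y)$, and call the minimum $\eta$. Then $|v-z|^2\le\eta\le q_{\Sigma^*}(z)\le d$, so $|v|\le2\sqrt d$. The quadratic $q_{\Sigma^*}(y)+|y-z|^2$ is minimized at $v$ and has Hessian at most $4I$. Hence
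$$q_{\Sigma^*}(y)+|y-z|^2-2|y-v|^2\le\eta\le q_\Sigma(y)+|y-z|^2,$$
which is (1). Stationarity gives $z=v+\frac12\nabla q_{\Sigma^*}(v)$. Thus the unit cube is covered by images of the sets $V(\Sigma^*)$ under affine maps of determinant at most $2^{d-1}$.

By (1) with $y=v$, two different sets $V(\Sigma_1),V(\Sigma_2)$ meet only where the nonzero polynomial $q_{\Sigma_1}-q_{\Sigma_2}$ vanishes. This is a null set, so the claim follows.

**Most directions have a good integer basis.** For $0<\omega\le1$, consider the lattice
$$\{(\omega^{d-1}n_1,\ (n'-n_1v)/\omega):\ (n_1,n')\in\mathbb Z\times\mathbb Z^{d-1}\},$$
which has determinant $1$. Call $v$ *bad for $\omega$* if this lattice has a nonzero vector of sup-norm less than $\kappa$, where $\kappa\le1$. Such a vector has $0<|n_1|<\kappa\omega^{1-d}$, and $n_1v$ is within $\kappa\omega$ of $\mathbb Z^{d-1}$ in sup-norm. So the bad $v\in[-2d,2d]^{d-1}$ have measure at most
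$$2\kappa\omega^{1-d}(8d\kappa\omega)^{d-1}=C\kappa^d.$$
Fix $\kappa=\kappa(d)$ so that this is less than $2^{-d}$.

By Minkowski's second theorem (Cassels, 1959), the successive minima of the lattice in sup-norm have product at most $1$. If $v$ is not bad, the largest is therefore at most $\kappa^{1-d}$. With $K=\sqrt d\,\kappa^{1-d}$, we obtain $d$ linearly independent vectors $n\in\mathbb Z^d$ such that
$$|n_\parallel|\le K\omega^{1-d},\qquad|n_\perp|\le K\omega.\tag{2}$$

Let $\omega_0=\sqrt{\delta/6}/K$. By the two measure estimates, some $V(\Sigma^*)$ contains a point $v$ that is bad for neither $\rho$ nor $\omega_0$. Let $U$ and $U_0$ have as columns the vectors in (2) for $\omega=\rho$ and $\omega=\omega_0$, respectively. This proves (c).

**Dominance and the gap.** Fix $\Sigma\in S$, and put $\Delta=\Sigma-\Sigma^*$ and $a=a_\Sigma$. Write
$$t^\top\Delta t=a\,t_\parallel^2+2t_\parallel\,b^\top t_\perp+t_\perp^\top\Delta't_\perp ,$$
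where $\Delta'$ is a principal submatrix of $\Delta$, so $\|\Delta'\|\le1$. By (1), $a+2b^\top w+3|w|^2\ge0$ for every real $w$. Therefore $|b|^2\le3a$.

If $|t_\parallel-r|\le r/4$, then $\operatorname{Re}t_\parallel^2\ge r^2/2$ and
$$2|t_\parallel||b||t_\perp|\le\tfrac52r\sqrt{3a}\,|t_\perp|\le ar^2/4+\tfrac{75}4|t_\perp|^2.$$
This proves (b).

Finally, $U_0^\top\Delta U_0/\delta$ is a symmetric integer matrix, and it determines $\Sigma$. Let $h_\Sigma$ be the largest absolute value of its entries. By (2),
$$h_\Sigma\le\frac{K^2}\delta\Big(a\omega_0^{2-2d}+2\sqrt{3a}\,\omega_0^{2-d}+\omega_0^2\Big)\le\frac{3K^2}\delta\big(a\omega_0^{2-2d}+\omega_0^2\big)=\frac{Ca}{\delta^d}+\frac12 .$$
For $\Sigma\ne\Sigma^*$ we have $h_\Sigma\ge1$, and so $a_\Sigma\ge c\,\delta^dh_\Sigma$. Part (a) follows because $\sum_{h\in\mathbb Z^p\setminus\{0\}}\|h\|_\infty^{-(p+1)}$ converges. ∎

Part (a) implies $a_\Sigma\ge c\delta^d$ for $\Sigma\neq\Sigma^*$. Using $e^{-s}\le Cs^{-(p+1)}e^{-s/2}$, we also get, for every $r>0$,
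$$\sum_{\Sigma\in S\setminus\{\Sigma^*\}}e^{-a_\Sigma r^2/8}\le C(r^2\delta^d)^{-(p+1)}e^{-cr^2\delta^d}.\tag{3}$$

### 3.2 Band-Limited Windows

A *window of width $\tau$* is a product $g(z)=\prod_{i=1}^dg_i(z_i)$, where each $g_i$ is entire of exponential type at most $\tau$ and integrable on $\mathbb R$. By the Paley–Wiener theorem, $g(z)=\int\hat g(y)e^{iy\cdot z}dy$ for a continuous $\hat g$ supported in $[-\tau,\tau]^d$. Put $B(g)=(1+\tau)^d\|g\|_1$.

Bernstein's inequality states that $\|g_i'\|_1\le\tau\|g_i\|_1$ (Boas, 1954). Combining it with the elementary bound $\sum_{n\in\mathbb Z}|\phi(n+\xi)|\le\|\phi\|_1+\|\phi'\|_1$ gives
$$\sum_{n\in\mathbb Z^d}|\partial^\alpha g(n+\xi)|\le\tau^{|\alpha|}B(g)\qquad(\xi\in\mathbb R^d).\tag{4}$$
For an entire function $f(y)=\sum_\alpha f_\alpha y^\alpha$, define
$$g[f](z)=\int\hat g(y)f(y)e^{iy\cdot z}dy=\sum_\alpha f_\alpha(-i\partial)^\alpha g(z).$$

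**Lemma 6.** *Let $R\ge2$, and suppose $|f|\le M$ on the complex polydisc $\|y\|_\infty\le R\tau$. For an integer $m\ge0$, let $f_{\ge m}$ be the sum of the Taylor terms of $f$ of degree at least $m$. Then for all $\xi\in\mathbb R^d$,*
$$\sum_{n\in\mathbb Z^d}\big|g[f_{\ge m}](n+\xi)\big|\le2^dB(g)\,(2/R)^mM .$$

*Proof.* Cauchy's estimate gives $|f_\alpha|\le M(R\tau)^{-|\alpha|}$. Apply (4) and use $\sum_{|\alpha|\ge m}R^{-|\alpha|}\le2^d(2/R)^m$. ∎

We need three explicit constructions. They are verified in Section 4.1.

**Lemma 7.**

*(A) For $L\ge1$ there is a window $g$ of width $1/L$ with $g(0)=1$ and $B(g)\le e^{CL^d}$, such that the sum of $|g(n)|$ over lexicographically positive $n\in\mathbb Z^d$ is at most $1/8$.*

*(B) For each integer $m\ge1$ there is a window $g$ of width $4\pi m$ with $B(g)\le e^{Cm}$, such that $g(n)=\mathbf 1[n=0]$ and $\partial^\alpha g(n)=0$ for all $n\in\mathbb Z^d$ and $1\le|\alpha|<2m$.*

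*(C) For each integer $m\ge1$ and each $r>0$ there are finitely many $r_j\in[r,2r]$ and real $\nu_j$ with $\sum_j\nu_j=1$ and $\sum_j|\nu_j|\le e^{Cm}$, such that*
$$\Big|\sum_j\nu_je^{-ar_j^2/2}\Big|\le C(mar^2)^{-(p+1)}\qquad\text{for all }a>0 .$$

### 3.3 Constructing the Test Functions

*Proof of Proposition 4.* We choose $\rho$, a window $g$ of width $\tau$, and $R\ge2$ below. Take $\Sigma^*,u,U$ from Lemma 5. The map $n(\mu)=U^\top\mu/\epsilon$ is an additive injection of $\epsilon\mathbb Z^d$ into $\mathbb Z^d$. Order the means by the lexicographic order of $n(\mu)$.

For $r>0$, put $t=t(y)=ru+Uy/\epsilon$ and
$$G_r(x)=\int\hat g(y)\exp\Big(i\,t\cdot x+\tfrac12t^\top\Sigma^*t\Big)dy,\qquad f_{\Sigma,r}(y)=\exp\Big(-\tfrac12t^\top(\Sigma-\Sigma^*)t\Big).$$
The formula for the Gaussian characteristic function gives
$$\mathbb E_{\mathcal N(\mu,\Sigma)}G_r=e^{iru\cdot\mu}\,g[f_{\Sigma,r}](n(\mu)).\tag{5}$$
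For $\Sigma=\Sigma^*$ the right side is $e^{iru\cdot\mu}g(n(\mu))$.

On the polydisc $\|y\|_\infty\le R\tau$, Lemma 5(c) gives
$$|t_\parallel-r|\le C\rho^{1-d}R\tau/\epsilon,\qquad|t_\perp|\le C\rho R\tau/\epsilon.\tag{6}$$
We will arrange that on this polydisc
$$|t_\parallel-r|\le r/4\quad\text{and}\quad|t_\perp|^2\le E,\qquad\text{where }r^2,\ E,\ \log B(g)\le CT.\tag{7}$$

Condition (7) has two consequences. First, $|t|^2\le CT$. Lemma 6, applied with $f=\exp(\frac12t^\top\Sigma^*t)$, $m=0$ and $\xi=U^\top x/\epsilon$, then shows that $G_r$ satisfies (ii). Second, Lemma 5(b) gives, on the polydisc,
$$|f_{\Sigma,r}|\le\exp(10E-a_\Sigma r^2/8).\tag{8}$$

**Case 1: $\epsilon^2\le\delta$.** Here one frequency window suffices. Let $L=(\delta/\epsilon^2)^{1/(d+2)}\ge1$, so that $T_2=L^d\delta^{-d}$. Take $g$ from Lemma 7(A), and set
$$\tau=1/L,\qquad\rho=\sqrt\delta,\qquad R=2,\qquad r^2=\Lambda T_2,\qquad G=G_r,$$
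where $\Lambda$ is a large constant. We have $(\rho\tau/\epsilon)^2=L^d$ and $(\rho^{1-d}\tau/\epsilon)^2=T_2$. So (7) holds for large $\Lambda$, with $E=CL^d$ independent of $\Lambda$.

By (5) and Lemma 7(A), $\Phi(0,\Sigma^*)=1$ and the first sum in (i) is at most $1/8$. By Lemma 6, (8) and (3), the second sum is at most
$$2^dB(g)e^{10E}\sum_{\Sigma\ne\Sigma^*}e^{-a_\Sigma r^2/8}\le\exp\big((C-c\Lambda)L^d\big).$$
This is at most $1/8$ for large $\Lambda$.

**Case 2: $\epsilon^2>\delta$.** Now the frequency at which $\Sigma^*$ dominates may be too high to use. Instead we remove the nonzero means with a flat window and cancel the other covariances by combining several frequencies.

In this case $\delta^{-d/2}\le T\le2\delta^{-d}$. So the integer $m=\lceil\delta^{-d}/T\rceil$ satisfies
$$\delta^{-d}/T\le m\le2\delta^{-d}/T\le2T .$$
Take $g$ from Lemma 7(B), with $\tau=4\pi m$. We will fix a large constant $R$ and then a large constant $\Lambda\ge1$. Set
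$$\rho=\min\{1,\ c\epsilon/(R\sqrt m)\},\qquad r^2=\Lambda T,\qquad G=\sum_j\nu_jG_{r_j},$$
with $r_j,\nu_j$ from Lemma 7(C). Here $c$ is small enough that (6) gives $|t_\perp|^2\le E:=m$.

We check the first condition in (7). If $\rho=1$, then $(\rho^{1-d}R\tau/\epsilon)^2\le Cm\le CT$. Otherwise this quantity is at most a constant depending on $R$ times
$$m^{d+1}\epsilon^{-2d}\le2^{d+1}\delta^{-d(d+1)}\epsilon^{-2d}\,T^{-(d+1)}=2^{d+1}T_2^{d+2}\,T^{-(d+1)}\le2^{d+1}T .$$
Thus (7) holds at every $r_j$ once $\Lambda$ is large in terms of $R$. Since $\sum_j|\nu_j|\le e^{CT}$, property (ii) follows.

By (5), $\Phi(\mu,\Sigma^*)=\mathbf 1[\mu=0]$. For $\Sigma\ne\Sigma^*$, split $f_{\Sigma,r_j}$ into its Taylor terms of degree less than $2m$ and the remainder. By Lemma 7(B), the first part contributes to (5) exactly
$$\mathbf 1[\mu=0]\,f_{\Sigma,r_j}(0)=\mathbf 1[\mu=0]\,e^{-a_\Sigma r_j^2/2}.$$
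Lemma 6 and (8) bound the remainder, and we obtain
$$\sum_\mu|\Phi(\mu,\Sigma)|\le\Big|\sum_j\nu_je^{-a_\Sigma r_j^2/2}\Big|+e^{Cm}(2/R)^{2m}e^{-a_\Sigma r^2/8},$$
with $C$ independent of $R$ and $\Lambda$. Now sum over $\Sigma\ne\Sigma^*$, noting that $r^2\delta^d\ge\Lambda/m$. By Lemmas 7(C) and 5(a), and by (3), the total is at most
$$C\Lambda^{-(p+1)}+Cm^{p+1}e^{Cm}(2/R)^{2m}.$$
A large constant $R$ makes the second term at most $1/8$ for every $m\ge1$. A large $\Lambda$ then does the same for the first. ∎

### 3.4 Parameter Learning

*Proof of Theorem 3.* Apply Proposition 4 to $\mathcal S$, remove the resulting $\Sigma^*$, and repeat. This lists $\mathcal S$ as $\Sigma_1,\Sigma_2,\dots$, and gives a function $G^{(j)}$ and an order on the means for each $j$. Order $\mathcal P$ first by $j$ and then by the $j$th order.

For $\theta=(\mu,\Sigma_j)$, put $G_\theta(x)=G^{(j)}(x-\mu)$, and write $\mathbb E_\theta$ for expectation under $\mathcal N(\mu,\Sigma_j)$. Property (i) gives, for every $k$-subset $A$,
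$$\Big|k\,\mathbb E_{\mathcal M_A}G_\theta-\sum_{\theta'\in A,\ \theta'<\theta}\mathbb E_{\theta'}G_\theta-\mathbf 1[\theta\in A]\Big|\le\tfrac14.\tag{9}$$
Property (ii) gives $\|G_\theta\|_\infty\le e^{CT}$ and $\mathbb E_{\mathcal M_A}|G_\theta|\le|\mathcal S|e^{CT}/k$. Both $|\mathcal S|$ and $1/\epsilon$ are at most $(2T)^C$. Hence, enlarging $C$,
$$\mathbb E_{\mathcal M_A}|G_\theta|^2\le e^{CT}/k.\tag{10}$$

If $A\ne A'$, apply (9) to the first element $\theta$ of their symmetric difference. This gives $|\mathbb E_{\mathcal M_A}G_\theta-\mathbb E_{\mathcal M_{A'}}G_\theta|\ge1/(2k)$, and the total variation bound follows.

The estimator uses two batches of samples. The first has size $O(k\log k)$. A component's sample lies within $2\sqrt d$ of its mean with probability at least $3/4$. So with probability at least $0.9$, every component produces such a sample. Let $V$ be the set of $\theta\in\mathcal P$ whose mean is within $2\sqrt d$ of a first-batch sample. On this event $A\subseteq V$, and always $|V|\le(2T)^Ck\log k$.

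From a second batch of size $N$, compute the empirical mean $\widehat G_\theta$ of $G_\theta$ for each $\theta\in V$. By (10) and Bernstein's concentration inequality, its real part has error more than $1/(5k)$ with probability at most $2\exp(-Ne^{-CT}/k)$. For $N=k\log k\cdot e^{C'T}$, with $C'$ a large constant, all these errors are at most $1/(5k)$ with probability at least $0.9$.

Scan $V$ in increasing order, and accept $\theta$ if
$$\operatorname{Re}\Big(k\widehat G_\theta-\sum_{\theta'\text{ already accepted}}\mathbb E_{\theta'}G_\theta\Big)>\tfrac12 .$$
Since $\frac14+\frac15<\frac12$, induction using (9) shows that the accepted set is exactly $A$. ∎

### 3.5 Extension to Bounded Means

The hard instances of Section 2 use means of size up to $\sqrt T$. Restricting the means lowers the exponent, and in two cases we can say by how much.

**Theorem 8.** *Assume $\delta$ is below a sufficiently small constant.*

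*(a) If all means are zero, the largest sample complexity over all $k$ is $\exp(\Theta(\delta^{-d/2}))$.*

*(b) Let $d=1$, $\epsilon=\delta$ and $1\le D\le\epsilon^{-2/3}$. If all means lie in $[-D,D]$, the largest sample complexity over all $k$ is $\exp(\Theta(\sqrt D/\epsilon))$.*

*Proof of (a).* For the upper bound, apply Theorem 3 with $\epsilon$ so large that $T\le2T_1$, and use $k\le|\mathcal S|$. For the lower bound, apply Lemma 2 with $H=cT_1$ to centered Gaussians, of which at least $cT_1^{d+1}$ qualify. Distinguishing two distributions at distance at most $e^{-H}$ with probability $2/3$ takes at least $e^H/3$ samples. ∎

Part (b) is proved in Section 4.2. We do not know its analogue for $d\ge2$.

## 4 Omitted Proofs

### 4.1 Proof of Lemma 7

Let $F_m$ be the polynomial of degree $m-1$ defined by
$$F_m(\sin^2\varphi)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^2 .$$
Then $F_m(0)=1$, and $0\le F_m(\xi)\le1/(m^2\xi)$ for $0<\xi\le1$. In terms of the Chebyshev polynomial $\mathsf T_m$, we have $F_m(\xi)=(1-\mathsf T_m(1-2\xi))/(2m^2\xi)$. The coefficients of $\mathsf T_m(1-2\xi)$ alternate in sign, so the absolute values of the coefficients of $F_m$ sum to at most $\mathsf T_m(3)\le6^m$. Write $\operatorname{sinc}z=(\sin z)/z$.

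**Part (A).** We multiply rescaled factors, each with one prescribed zero. This device comes from polynomial approximations of the AND function (see Kahn, Linial and Samorodnitsky, 1996; Sherstov, 2018).

For $m\ge2$, let $M=1/\sin^2(\pi/m)$, so that $m^2/\pi^2\le M\le m^2/4$. Put
$$h_m(z)=F_m(z/M)^2\operatorname{sinc}(12z/M)^{2m+2}.$$
This function has exponential type at most $400/m$, with $h_m(0)=1$ and $h_m(1)=0$. On the real line it satisfies:

- for $0<z\le M$, $\ |h_m(z)|\le(M/(m^2z))^2\le1/(16z^2)$;
- for $|z|\ge M$, $\ |h_m(z)|\le36^m|z/M|^{2m}(M/(12|z|))^{2m+2}=4^{-m}M^2/(144z^2)\le1/(16z^2)$;
- for $|z|\le M$, $\ |h_m(z)|\le36^m$.

In particular $\|h_m\|_1$ and $\|h_m\|_\infty$ are at most $e^{Cm}$.

For an integer $\lambda\ge1$, set $m_j=\lceil800L\sqrt{\lambda/j}\,\rceil$ and
$$\psi_\lambda(z)=\prod_{j=1}^\lambda h_{m_j}(z/j).$$
Its type is at most $\sum_j400/(jm_j)\le1/L$, and $\psi_\lambda(0)=1$. Since $\sum_jm_j=O(\lambda L)$, both $\|\psi_\lambda\|_1$ and, by (4), $\sum_{n\in\mathbb Z}|\psi_\lambda(n)|$ are at most $e^{C_3\lambda L}$ for a constant $C_3$. Moreover $\psi_\lambda$ vanishes at $1,\dots,\lambda$, and $|\psi_\lambda(n)|\le16^{-\lambda}n^{-2}$ for $n>\lambda$. Hence $\sum_{n\ge1}|\psi_\lambda(n)|\le16^{-\lambda}$.

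For $i=d,d-1,\dots,1$, define $\lambda_i=d+\lceil C_3L\sum_{j>i}\lambda_j\rceil$, and let $g(z)=\prod_i\psi_{\lambda_i}(z_i)$. Then $\lambda_i=O(L^{d-i})$, so $B(g)\le e^{CL^d}$. Group the lexicographically positive $n$ by the position $i$ of their first nonzero coordinate. The sum of $|g(n)|$ over them is at most
$$\sum_{i=1}^d16^{-\lambda_i}\exp\Big(C_3L\sum_{j>i}\lambda_j\Big)\le d\,16^{-d}\le\tfrac18 .$$

**Part (B).** We use the standard majority amplifier (see Buhrman et al., 2007). With $s(z)=\operatorname{sinc}(\pi z)$, put
$$\psi=\sum_{j=2m}^{4m-1}\binom{4m-1}{j}s^j(1-s)^{4m-1-j}.$$
As polynomials in $s$, $\psi$ is divisible by $s^{2m}$ and $1-\psi$ is divisible by $(1-s)^{2m}$. Since $s(n)=\mathbf 1[n=0]$ for $n\in\mathbb Z$, the function $\psi-\mathbf 1[n=0]$ vanishes to order at least $2m$ at each integer $n$. Also $\psi$ has type at most $4\pi m$, and $|\psi|\le64^ms^2$ on $\mathbb R$. Take $g(z)=\prod_i\psi(z_i)$.

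**Part (C).** Let $Q=m(p+1)$, and define $\nu_j$ by
$$\big(w^mF_m(1-w)\big)^{p+1}=\sum_{j=Q}^{2Q}\nu_jw^j .$$
Then $\sum_j\nu_j=1$ and $\sum_j|\nu_j|\le12^Q$. Put $r_j=r\sqrt{j/Q}$. Substitute $w=e^{-s}$ with $s=ar^2/(2Q)$, so that $w^j=e^{-ar_j^2/2}$. Since $1-e^{-s}\ge se^{-s}$,
$$0\le w^mF_m(1-w)\le\frac1{m^2s}=\frac{2(p+1)}{mar^2}.$$
Raising this to the power $p+1$ finishes the proof. ∎

### 4.2 Proof of Theorem 8(b)

**Lower bound.** Let $H=c_2\sqrt D/\epsilon$ for a small constant $c_2$. Since $D^{3/2}\le1/\epsilon$, we have $\sqrt H\ge\sqrt{c_2}\,D$. So at least $c\sqrt{c_2}\,D/\epsilon^2$ admissible components qualify for Lemma 2, which needs $O(c_2^2D/\epsilon^2)$ of them. For small $c_2$ and $\epsilon$ the lemma applies, and $e^H/3$ samples are necessary.

**Upper bound.** There are at most $3D/\epsilon^2$ admissible components, so the logarithm of the number of mixtures is $O(D/\epsilon^2)$. A class of $M$ distributions at pairwise distance at least $\beta$ can be identified from $O(\beta^{-2}\log M)$ samples (Devroye and Lugosi, 2001, Theorem 7.1). It therefore suffices to show that the distance $\beta$ between two distinct $k$-mixtures is at least $\exp(-C\sqrt D/\epsilon)$.

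Let $\chi_{\mu,s}\in\{0,\pm1\}$ be the difference of their indicator functions, where $s$ denotes the variance. Let $s^*$ be the least variance with a nonzero coefficient. Put
$$Y(t)=\sum_{\mu,s}\chi_{\mu,s}e^{it\mu-(s-s^*)t^2/2},\qquad P(t)=\sum_\mu\chi_{\mu,s^*}e^{it\mu}.$$
For real $t$, comparing characteristic functions gives $|Y(t)|\le2k\beta e^{t^2/2}$.

Let $L=\epsilon^{-1/3}$ and $r=\Lambda\epsilon^{-2/3}$, with $\Lambda\ge2$ a large constant. Take $g$ from Lemma 7(A), and let $\mu^*$ be the least mean occurring in $P$. Then
$$\Big|\int\hat g(y)e^{-iy\mu^*/\epsilon}P(r+y/\epsilon)\,dy\Big|\ge\tfrac78,\qquad\|\hat g\|_1\le e^{CL}.$$
So $|P(t_0)|\ge e^{-CL}$ for some $t_0\in[r/2,2r]$, with $C$ independent of $\Lambda$. The other terms of $Y(t_0)$ total at most $2ke^{-\Lambda^2L/8}$, and $k\le3L^8$. For large $\Lambda$ we conclude that $|Y(t_0)|\ge\frac12e^{-CL}$.

We now transfer this to lower frequencies. On $\operatorname{Re}w>0$, define
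$$\Psi(w)=\frac1{2k}\,Y(t_0\sqrt w)\,e^{-Dt_0\sqrt w}.$$
There $|\operatorname{Im}\sqrt w|\le\operatorname{Re}\sqrt w$, so $|\Psi|\le1$. Also $|\Psi(1)|\ge e^{-CDr}$. Let $\eta=\sqrt{D/r}<1$. On the segment $(0,\eta]$ we have $|\Psi|\le\beta e^{2r^2\eta}$.

The map $w\mapsto\sqrt{w^2-\eta^2}$ takes the half-plane slit along $(0,\eta]$ conformally onto the half-plane. It shows that the slit has harmonic measure $\frac2\pi\arcsin\eta\ge\eta/2$ at $w=1$. The two-constants theorem (Ransford, 1995) now gives
$$e^{-CDr}\le|\Psi(1)|\le\big(\beta e^{2r^2\eta}\big)^{\eta/2}.$$
Therefore $\beta\ge\exp(-2r^2\eta-2CDr/\eta)=\exp(-O(\sqrt{Dr^3}))=\exp(-O(\sqrt D/\epsilon))$. ∎
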